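# Circuits of local 2-designs with non-vanishing gradients in every block compile to finite local depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Liu and Zhang showed that finite local-depth circuits (FLDCs) made of local 2-designs have non-vanishing gradients for local Hamiltonians. We prove a sharp converse. Consider any circuit of independent 2-design blocks, with arbitrary depth, block sizes and connectivity, and a local Hamiltonian of bounded strength per qubit. Suppose that every block has gradient variance at least $\varepsilon$. Then, for all parameter values, the state produced from $|\mathbf 0\rangle$ can be prepared exactly, without ancillas, by two-qubit gates of local depth $O(\varepsilon^{-\gamma}\log^{\gamma-1}(1/\varepsilon))$, where $\gamma=\ln4/\ln(5/2)\approx1.513$. The whole unitary can be compiled with $\gamma=2$. Both bounds are optimal up to a constant factor, and both exponents are already optimal for two-qubit blocks. For spatially local circuits on a grid, nearest-neighbor gates suffice at an extra cost polylogarithmic in $1/\varepsilon$, so uniformly non-vanishing gradients force an area law. On an open chain with short-range interactions and contiguous blocks of bounded size, one block with inverse-polynomial gradient variance at each site already implies efficient classical simulation at all parameter values.

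---

*Introduction.—* A variational ansatz must contain the target state, and its gradients must be large enough to measure. Barren plateaus put these two requirements in conflict [1]. For circuits composed of local 2-designs, the gradients of local cost functions were first shown to survive at shallow depth [2,3].

Zhang, Liu and Zhang [4] found that depth can be replaced by the *local depth* $\chi$, the largest number of blocks acting on one qubit. For blocks on at most $\beta$ qubits and an $r$-local Hamiltonian $\sum_j\lambda_jh_j$, they proved

$$\operatorname{Var}[\partial_\mu C]\ \ge\ 2\cdot4^{-r\chi\beta}\sum_j\lambda_j^2, \tag{1}$$

where the sum is over the terms touching the differentiated block. In an FLDC, therefore, every block can have a gradient independent of the system size. Such circuits can prepare topologically ordered states, and they obey an area law when their gates are spatially local. Could a more expressive class of architectures have the same guarantee?

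The upper bounds on gradients that we know of do not decide this question. They rely on closeness to a global design [1,5], a regular architecture [2,6], or an entropic property of the state [7,8]. Napp's bound for general architectures [6] becomes informative for local observables only at depths at least linear in the number of qubits. Resets and fresh ancillas can remove cost concentration from arbitrarily deep circuits [9,10], although parameters within a stretch that forms a 2-design remain untrainable [11].

In this Letter, we show that the answer is no. A literal converse of Eq. (1) is false, since repeating blocks on a few qubits gives large local depth with constant gradients. However, any circuit of local 2-designs with uniformly non-vanishing gradients can be *recompiled* into an FLDC. We determine the necessary local depth up to a constant factor. In one dimension we obtain a stronger restriction, which also covers inverse-polynomial gradients.

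*Basic setup.—* We use the model of Ref. [4]. The circuit $\mathbf U=B_M\cdots B_1$ acts on $N$ qubits, and block $B_t$ has support $g_t$. The list of supports is the *architecture*. At initialization the blocks are independent unitary 2-designs on their supports. The cost is $C=\operatorname{tr}(\rho_0\mathbf U^\dagger H\mathbf U)$ with $H=\sum_j\lambda_jh_j$. The $h_j$ are distinct non-identity Pauli strings whose supports $S_j$ lie in $\bigcup_tg_t$. We fix the energy unit by requiring

$$\sum_{j:\,q\in S_j}(4/3)^{|S_j|}\lambda_j^2\le1\quad\text{for every qubit }q. \tag{2}$$

For an $r$-local Hamiltonian of bounded strength per qubit, this is a constant rescaling. Equation (2) is assumed throughout.

As in Refs. [3,4], the differentiated gate $e^{-i\theta\Omega}$ has a non-identity Pauli generator and lies between two independent 2-designs on $g_t$. The variance of $\partial_\theta C$ is then independent of $\Omega$. We call it the *gradient variance of block $t$* and denote it by $V_t$. It depends only on the architecture, $H$ and $\rho_0$.

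We treat two compilation tasks together.

| Case | Input $\rho_0$ | Object to reproduce | Exponent $\gamma$ |
|---|---|---|---|
| State | all-zero state | output state | $\ln4/\ln(5/2)$ |
| Unitary | arbitrary | $\mathbf U$ | $2$ |

Compilation is exact up to a global phase and uses no ancillas. A *gate* is a unitary on at most two qubits. For $0<\varepsilon\le1/2$, put

$$\chi_\gamma(\varepsilon)=\varepsilon^{-\gamma}\log^{\gamma-1}(1/\varepsilon).$$

Implied constants are absolute unless they carry a subscript.

*General upper bound.—* The first theorem makes no assumption on the architecture. It limits the total complexity of the blocks that have large gradients.

**Theorem 1.** *Fix either case and $0<\varepsilon\le1/2$. The blocks of any architecture can be divided into groups and remaining "loose" blocks so that the following hold.*

1. *Every loose block has $V_t<\varepsilon$.*
2. *Each group acts on $O(\log(1/\varepsilon))$ qubits. All groups can be made consecutive by exchanging only blocks with disjoint supports.*
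3. *For every choice of unitaries in the blocks, the groups can be replaced by $O(N\chi_\gamma(\varepsilon))$ gates in total, without changing the output state (state case) or $\mathbf U$ (unitary case).*

*Proof idea.* Full proofs of all theorems are in the Supplemental Material. We evolve two copies of $H$ backward and bound the result by a positive combination of swap operators on sets of qubits. A block has a large gradient only if the sets containing it carry a large weight. An averaging inequality shows that only small sets of qubits can be contained in this much weight. We sweep backward through the circuit, enlarging each group for as long as its weight stays above a threshold. A biased random walk bounds the total cost of the groups that fall below the threshold. □

The bound is independent of $M$. For example, suppose that an architecture of two-qubit blocks can prepare some state that requires $G$ gates. Then at least $G-O(N\chi_\gamma(\varepsilon))$ of its blocks have gradient variance below $\varepsilon$.

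*Finite local-depth circuits.—* If all blocks have large gradients, none is loose. It then remains to spread the compiled gates evenly over the qubits.

**Theorem 2.** *Fix either case, and suppose that $V_t\ge\varepsilon$ for every $t$, where $0<\varepsilon\le1/2$. The following hold for every choice of unitaries in the blocks.*

*(a) The circuit compiles to local depth $O(\chi_\gamma(\varepsilon))$, with gates between arbitrary pairs of qubits.*

*(b) If the qubits form a $D$-dimensional rectangular grid and every block has diameter at most $\ell\ge1$, the circuit compiles to nearest-neighbor gates with local depth*

$$O_D\!\left(\chi_\gamma(\varepsilon)\,[\ell\log(1/\varepsilon)]^D\right).$$

Part (a) and Eq. (1) together characterize FLDCs. Fix a family of $r$-local Hamiltonians in which every qubit belongs to a term with coefficient bounded away from zero. Then a family of states can be expressed by architectures with $\min_tV_t$ bounded away from zero **if and only if** it can be prepared by FLDCs.

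Part (b) derives an area law from a gradient condition. Each gate crossing the boundary of a region $A$ multiplies the Schmidt rank by at most four. For constant $\varepsilon$, $\ell$ and $D$, every state that the ansatz prepares from $|\mathbf0\rangle$ therefore has entanglement entropy at most a constant times $|\partial A|$. The hypothesis concerns random initialization, but the conclusion holds throughout training.

*Optimality.—* Neither exponent can be lowered, and the logarithm in Theorem 2(a) is also necessary.

**Theorem 3.** *There is a constant $K$ such that, in either case, the following holds for all sufficiently small $\varepsilon$ and all $N\ge K\log(1/\varepsilon)$. Let $H=\frac12\sum_qZ_q$ and $\rho_0=|\mathbf0\rangle\langle\mathbf0|$.*

*(a) Some architecture has $V_t\ge\varepsilon$ for all $t$ and, for some choice of its block unitaries, every exact compilation has local depth $\Omega(\chi_\gamma(\varepsilon))$.*

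*(b) The same holds with the bound $\Omega(\varepsilon^{-\gamma}/\log(1/\varepsilon))$ for an architecture on a line whose blocks act on at most two qubits, at distance at most two.*

The example explains the exponent for states. Prepare $n$ random pairs and apply a random unitary to the $n$ qubits obtained by taking one from each pair. The resulting family has about $4^n$ parameters. Scrambling reduces the gradient variance by $2^{-n}$, and each pair contributes its average purity $4/5$. Complexity $4^n$ thus comes with a variance of about $(2/5)^n$. Theorem 2 shows that no architecture achieves a better trade-off.

*Classicality in one dimension.—* For inverse-polynomial $\varepsilon$, Theorem 2 gives polynomial local depth, and Theorem 3 shows that this is unavoidable. On an open chain, however, the entanglement is exponentially smaller than this bound suggests.

**Theorem 4.** *Let the qubits form an open chain with input $|\mathbf0\rangle$. Suppose that every block acts on consecutive qubits and every $h_j$ lies within $r$ consecutive qubits. If some block acting on qubit $q$ has $V_t\ge\varepsilon$, then the Schmidt rank across the bond $(q,q+1)$ is $O_r(\varepsilon^{-10})$ for every choice of unitaries in the blocks.*

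Suppose this hypothesis holds at every qubit and the blocks have bounded size. Setting later blocks to the identity shows that all intermediate states obey the same bound. Matrix-product-state evolution [12] then simulates the circuit in time $\operatorname{poly}(N,M,1/\varepsilon)$.

For this class, that proves the implication from trainability to simulability discussed in Ref. [13]. The simulation works at every parameter value, whereas the general Pauli-propagation guarantee of Ref. [14] holds on average. No such statement is expected in two dimensions, where FLDCs include instances that are BQP-hard to simulate [4,15].

*Discussion.—* Among circuits of independent local 2-designs, FLDCs already express every family of states compatible with uniformly non-vanishing gradients. A more expressive ansatz must accept decaying gradients in some blocks or leave the model, for instance through correlated or small-angle initialization. Our results do not address convergence of the optimizer. They also leave open the exact logarithmic factor for two-qubit blocks, the best area-law coefficient, and the trade-off for approximate compilation.

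---

# Supplemental Material

Section I collects the second-moment tools. Section II proves Theorems 1 and 2, Section III proves Theorem 3, and Section IV proves Theorem 4.

Several ingredients are known. The swap algebra is from Ref. [16]. Its interpretation as a biased walk is from Ref. [17] and was applied to barren plateaus in Ref. [6]. The Pauli formula for the variance follows Refs. [3,4], and minimal cuts are a standard way to bound entanglement [18]. The main new steps are Lemma S3 and the grouping argument for Theorem 1.

## I. Preliminaries

Let $\mathcal T_t(O)=\mathbb E[B_t^{\dagger\otimes2}OB_t^{\otimes2}]$. Let $F_A$ swap the two copies of a set $A$ of qubits, so that

$$F_A=2^{-|A|}\sum_{\operatorname{supp}P\subseteq A}P\otimes P, \tag{S1}$$

where $P$ runs over Pauli strings.

Given $A$ and $t$, write $a=|A\cap g_t|$, $u=|g_t\setminus A|$ and $b=a+u$. Block $t$ *splits* $A$ if $a,u\ge1$. With $\varphi(y)=2^y-2^{-y}$,

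$$\mathcal T_t(F_A)=w_+F_{A\cup g_t}+w_-F_{A\setminus g_t},\qquad w_+=\frac{\varphi(a)}{\varphi(b)},\quad w_-=\frac{\varphi(u)}{\varphi(b)}. \tag{S2}$$

Indeed, the twirl on $g_t$ is a combination of the identity and $F_{g_t}$. Taking traces against these two operators gives

$$w_+2^{u}+w_-2^{-a}=1,\qquad w_+2^{-u}+w_-2^{a}=1, \tag{S3}$$

whose solution is (S2). In particular, $w_+\le2^{-u}$ and $w_-\le2^{-a}$. If $A$ is not split, $F_A$ is unchanged.

We will also need

$$w_+(5/4)^u+w_-(5/4)^a\le1. \tag{S4}$$

Equality holds if $A$ is not split or if $a=u=1$. For $\{a,u\}=\{1,2\}$ the left side is $25/28$. In all remaining cases it is at most $(5/8)^u+(5/8)^a<1$.

For a function $f$ on sets, define

$$(T_tf)(A)=w_+f(A\cup g_t)+w_-f(A\setminus g_t).$$

Let $\rho_t$ be the state after $t$ blocks. Its average purity $p_t(A)=\mathbb E\operatorname{tr}(\rho_t^{\otimes2}F_A)$ satisfies $p_t=T_tp_{t-1}$. Define nonnegative weights backward in time by

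$$W_M(A)=(2/3)^{|A|}\sum_{j:\,S_j=A}\lambda_j^2,\qquad \sum_AW_{t-1}(A)f(A)=\sum_AW_t(A)(T_tf)(A)\quad\text{for all }f. \tag{S5}$$

Equation (2) then reads

$$\sum_{A\ni q}2^{|A|}W_M(A)\le1. \tag{S6}$$

The *mass* of a nonempty set $X$ at time $t$ is

$$m_t(X)=\sum_{A\supseteq X}W_t(A)p_t(A).$$

**Lemma S1.** *If block $t$ does not split $X$, then $m_{t-1}(X)\ge m_t(X)$. Moreover,*

$$V_t\le\frac83\sum_{A\supseteq g_t}W_{t-1}(A)\left[p_{t-1}(A)-2^{-|A|}\right]\le3m_{t-1}(g_t). \tag{S7}$$

**Proof.** Suppose $X$ is not split and $A\supseteq X$. Every set with a nonzero coefficient in (S2) then contains $X$. Apply (S5) to $f(A)=\mathbf 1[A\supseteq X]\,p_{t-1}(A)$ and keep only the terms with $A\supseteq X$. This gives the first claim.

Let $\mathcal D=[i\Omega,\cdot\,]$. The mean derivative vanishes, because a first-moment twirl on $g_t$ produces an operator commuting with $\Omega$. Hence

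$$V_t=\operatorname{tr}\!\left[\rho_0^{\otimes2}\,\mathcal T_1\cdots\mathcal T_{t-1}(\mathcal T_t\mathcal D^{\otimes2}\mathcal T_t)\mathcal T_{t+1}\cdots\mathcal T_M(H\otimes H)\right].$$

A single-qubit twirl on a qubit in the support of $H$ commutes with each of these $M$ maps and is absorbed by one of them. We may therefore replace $H\otimes H$ by its twirl on every qubit,

$$\widetilde H=\sum_j\lambda_j^2\,3^{-|S_j|}\sum_{\operatorname{supp}P=S_j}P\otimes P.$$

If $P$ is trivial on $g_t$, then $P\otimes P$ is fixed by $\mathcal T_t$ and annihilated by $\mathcal D^{\otimes2}$. Otherwise $\mathcal T_t$ replaces its part on $g_t$ by the uniform average over the $4^b-1$ nontrivial doubled strings. Of these strings, $4^b/2$ anticommute with $\Omega$. The map $\mathcal D^{\otimes2}$ sends each of those to four times another nontrivial doubled string and annihilates the rest.

Writing $\mathcal T_t\cdots\mathcal T_M(\widetilde H)=\sum_P\pi_{t-1}(P)\,P\otimes P$, we obtain

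$$V_t=\frac{2\cdot4^b}{4^b-1}\sum_{P\text{ nontrivial on }g_t}\pi_{t-1}(P)\;\mathbb E\big[\operatorname{tr}(\rho_{t-1}P)^2\big]. \tag{S8}$$

The prefactor lies in $[2,8/3]$.

By (S1), the Pauli coefficients of $\widetilde H$ are at most those of $\sum_AW_M(A)F_A$. Twirls preserve this order, so

$$\pi_{t-1}(P)\le\sum_{A\supseteq\operatorname{supp}P}2^{-|A|}W_{t-1}(A).$$

Every set with $W_{t-1}(A)>0$ contains $g_t$ or is disjoint from it, and only the former contribute to (S8). Enlarging the Pauli sum to all non-identity strings on $A$ and using (S1) gives (S7). ∎

Next we define cuts. The multigraph $\Gamma_t$ has one vertex for each of the first $t$ blocks and one *terminal* for each qubit. For each qubit, join the blocks acting on it in time order, and join the last of them to its terminal. Terminals have degree at most one. Let $c_t(A)$ be the least number of edges leaving a vertex set whose terminals are exactly those of $A$. In particular, $c_0=0$ and $c_t(\varnothing)=0$.

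**Lemma S2.**

1. *$|c_t(A)-c_t(A')|\le|A\triangle A'|$.*
2. *If block $t$ does not split $A$, then $c_t(A)=c_{t-1}(A)$.*
3. *For every $X$ there is a set $Y$, disjoint from $X$ and of size $c_t(X)$, such that $c_t(A)\ge c_t(X)-|A\cap Y|$ for all $A\supseteq X$.*
4. *For input $|\mathbf0\rangle$, the reduced state of $\rho_t$ on $A$ always has rank at most $2^{c_t(A)}$, and $p_t(A)\le(4/5)^{c_t(A)}$.*

**Proof.** Moving one terminal changes a cut by at most one edge, which proves part 1.

The graph $\Gamma_t$ arises from $\Gamma_{t-1}$ by merging the terminals of $g_t$ into one vertex and attaching $b$ new terminals to it. This vertex has at most $b$ other edges. If all its terminals lie on one side of a cut, moving it to that side does not enlarge the cut. Cuts with the vertex on that side correspond exactly to cuts of $\Gamma_{t-1}$. This proves part 2.

By Menger's theorem, there are $c_t(X)$ edge-disjoint paths from terminals in $X$ to terminals outside $X$. Their endpoints outside $X$ are distinct; call this set $Y$. A cut for $A\supseteq X$ must meet every path ending in $Y\setminus A$. This proves part 3.

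The rank bound follows by cutting the tensor network of the state along a minimum cut. Parts 1 and 2 give

$$c_t(A)\le c_{t-1}(A\cup g_t)+u,\qquad c_t(A)\le c_{t-1}(A\setminus g_t)+a. \tag{S9}$$

The purity bound now follows by induction from $p_0=1$, $p_t=T_tp_{t-1}$ and (S4). ∎

Set $\eta=4/5$ in the state case and $\eta=1$ in the unitary case. In both cases,

$$\gamma=\frac{\ln4}{\ln(2/\eta)}>\frac32.$$

Define the *level* of a set by

$$z_t(A)=2^{|A|}\eta^{-c_t(A)}.$$

A block that does not split $A$ leaves its level unchanged. Lemma S2 and the trivial bound $p_t\le1$ give, in both cases,

$$p_t(A)\le\frac{2^{|A|}}{z_t(A)},\qquad z_t(A)\ge(8/5)^{|A\setminus X|}z_t(X)\quad\text{for }A\supseteq X, \tag{S10}$$

$$z_{t-1}(A\cup g_t)\ge(8/5)^uz_t(A),\qquad z_{t-1}(A\setminus g_t)\ge(2/5)^az_t(A). \tag{S11}$$

We use one result on circuit synthesis [19]: *for $0\le c\le n$, every isometry from $c$ to $n$ qubits can be implemented exactly by $O(2^{n+c})$ gates on those $n$ qubits, with the extra $n-c$ qubits starting in $|0\rangle$.*

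It follows that the action of an $n$-qubit unitary on a prescribed subspace of dimension at most $2^c$ can be reproduced by $O(2^{n+c})$ gates. First invert a circuit for an isometry whose range contains the subspace. Then apply a circuit for that isometry followed by the desired unitary.

## II. Theorems and Proofs

The next inequality is uniform in $N$ and $M$, even though arbitrarily many Hamiltonian terms may reach a given set of qubits.

**Lemma S3.** *For every time $t$ and every set $Y$,*

$$\sum_AW_t(A)\,\varphi(|A\cap Y|)\le|Y|.$$

**Proof.** For $x\in[0,1]^N$, put $x(A)=\sum_{q\in A}x_q$ and $f_x(A)=\varphi(x(A))$. Let $x'$ be obtained by replacing the entries of $x$ on $g_k$ by their mean $y$. We claim that $T_kf_x\le f_{x'}$.

Put $v=x(A\setminus g_k)\ge0$. For real $s\in[0,b]$, define

$$e(s)=\varphi(v+sy)-\frac{\varphi(s)\varphi(v+by)+\varphi(b-s)\varphi(v)}{\varphi(b)}.$$

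Then $e(0)=e(b)=0$ and

$$e''(s)-(\ln2)^2e(s)=(\ln2)^2(y^2-1)\varphi(v+sy)\le0.$$

At a negative interior minimum of $e$, the left side would be positive. Hence $e\ge0$, and $e(a)\ge0$ is the claim.

Start from the indicator vector of $Y$ and apply the claim for $k=t+1,\dots,M$. Averaging preserves the sum of the entries. By (S5), the sum in the lemma is therefore at most $\sum_AW_M(A)\varphi(x(A))$ for some $x\in[0,1]^N$ with $\sum_qx_q=|Y|$.

For nonempty $A$, convexity of $\varphi$ on $[0,\infty)$ gives

$$\varphi(x(A))\le x(A)\frac{\varphi(|A|)}{|A|}\le2^{|A|}x(A).$$

Equation (S6) finishes the proof. ∎

**Lemma S4.** *Every nonempty $X$ satisfies $m_t(X)\le3|X|/z_t(X)$.*

**Proof.** Take $Y$ from Lemma S2(3), so that $|Y|\le|X|$. For $A\supseteq X$,

$$p_t(A)\le\eta^{c_t(X)-|A\cap Y|}\le\frac{2^{|A\cap(X\cup Y)|}}{z_t(X)}.$$

Since $2^k\le\frac43\varphi(k)$ for $k\ge1$, Lemma S3 gives $m_t(X)\le\frac43|X\cup Y|/z_t(X)\le3|X|/z_t(X)$. ∎

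From now on, fix

$$\delta=\frac\varepsilon6,\qquad z_*=\frac{12}{\delta}\log_2\frac3\delta.$$

Then $z_*^{\gamma-1}/\delta=\Theta(\chi_\gamma(\varepsilon))$.

If $m_t(X)\ge\delta$, Lemma S4 shows that $z=z_t(X)$ satisfies $z/\log_2z\le3/\delta$. The function $z/\log_2z$ increases for $z\ge e$ and exceeds $3/\delta$ at $z_*/2$. Therefore

$$m_t(X)\ge\delta\quad\Longrightarrow\quad z_t(X)\le z_*/2. \tag{S12}$$

Put $Q_t(A)=2^{|A|}W_t(A)$. By (S3), these weights evolve backward in time as a Markov chain. Block $t$ sends $A$ to $A\cup g_t$ with probability $w_+2^u$, and to $A\setminus g_t$ with probability $w_-2^{-a}$. By (S6), the total weight is at most $N$. Define

$$v_t(A)=\left(\frac{z_*}{z_t(A)}\right)^{1/4},\qquad\psi_t(A)=\min\{v_t(A),1/v_t(A)\}.$$

The next lemma says that the chain is split only a bounded number of times, on average, at levels comparable to $z_*$.

**Lemma S5.** *Start the chain from any set at time $M$. Let $\psi^{(i)}$ be the value of $\psi$ just before its $i$th split, or zero if there is no such split. Then*

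$$\sum_i\mathbb E\psi^{(i)}\le800,\qquad\mathbb E\psi^{(i)}\le0.995^{\,i-1}z_*^{1/4}.$$

**Proof.** Only splits change $A$ or $v$. At a split, the set shrinks with some probability $\kappa\le4^{-a}$. By (S11), the new value $v'$ satisfies

$$\mathbb E(v'/v)^2\le(1-\kappa)\sqrt{5/8}+\kappa(5/2)^{a/2}.$$

For $a=1$, this is at most $\frac34\sqrt{5/8}+\frac14\sqrt{5/2}<0.99$. For $a\ge2$, it is at most $\sqrt{5/8}+5/32<0.99$. Hence $\mathbb Ev'\le0.995v$.

It follows that $0.995^{-k}v$ is a nonnegative supermartingale, where $k$ counts the splits so far. Initially $v\le z_*^{1/4}$. Stopping just before the $i$th split proves the second bound.

For the first bound, let $\Psi(v)=v/(1+v)$. This function is increasing and concave, so at a split

$$\Psi(v)-\mathbb E\Psi(v')\ge\Psi(v)-\Psi(0.995v)\ge\frac{0.005\,v}{(1+v)^2}\ge\frac{\min\{v,1/v\}}{800}.$$

Sum over time and use $0\le\Psi\le1$. ∎

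**Proof of Theorem 1.**

*Step 1: the groups.* Define the nonincreasing threshold

$$\tau(z)=\delta\left[2-\min\{1,z/z_*\}^{1/4}\right]\in[\delta,2\delta].$$

Call $X$ *heavy at time $t$* if $m_t(X)\ge\tau(z_t(X))$.

We maintain a family of *open* groups. The support of a group is the union of the supports of its blocks. At time $t$, just before block $t$ is processed, the supports of the open groups will be disjoint and heavy. There are no groups at time $M$. Process the blocks in the order $t=M,\dots,1$ as follows.

1. Consider the open groups whose supports $X$ meet $g_t$. Close each one for which $X\cup g_t$ is not heavy at time $t-1$. Call these groups *exhausted*.
2. If any of the considered groups remain, add block $t$ to one with the largest level $z_t(X)$. Close the others and call them *displaced*.
3. If block $t$ has not joined a group and $V_t\ge\varepsilon$, let it open a new group. If it has not joined a group and $V_t<\varepsilon$, leave it loose.

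At time $0$, close all remaining groups and call them *final*.

The supports of the open groups stay disjoint. A support that is not split stays heavy, by Lemmas S1 and S2(2). A new group is heavy because (S7) gives $m_{t-1}(g_t)\ge\varepsilon/3=2\delta$. Thus the invariant holds. Every loose block has $V_t<\varepsilon$, and (S12) shows that each group has at most $\log_2z_*$ qubits.

If a group closes at time $t$ with support $X$, define its *cost* to be $z_t(X)^\gamma$. Let $\Sigma$ be the total cost of all groups. We show that $\Sigma=O(N\chi_\gamma(\varepsilon))$.

*Step 2: exhausted groups.* Suppose that a group with support $X$ is exhausted at time $t$, and put $z=z_t(X)$. Block $t$ splits $X$, since otherwise $X$ would have stayed heavy. By (S11) and Lemma S1,

$$m_t(X\cup g_t)\le m_{t-1}(X\cup g_t)<\tau(8z/5).$$

We also have $m_t(X)\ge\tau(z)$ and $8z/5<z_*$. Since $(8/5)^{1/4}>1.1$, it follows that

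$$\frac\delta{10}\left(\frac z{z_*}\right)^{1/4}\le m_t(X)-m_t(X\cup g_t)\le\sum_{\substack{A\supseteq X\\ t\text{ splits }A}}\frac{Q_t(A)}{z_t(A)}. \tag{S13}$$

The last inequality uses (S10).

One set $A$ may contain several supports $X_1,\dots,X_k$ that are exhausted at this step. They are disjoint and nonempty, so (S10) gives $z_t(X_i)\le(5/8)^{k-1}z_t(A)$. Also $z_t(X_i)\le z_*$. As $k(5/8)^{3(k-1)/4}\le2$ and $\gamma\ge3/2$,

$$\frac{z_*^{1/4}}{z_t(A)}\sum_{i=1}^kz_t(X_i)^{\gamma-1/4}\le2v_t(A)\min\{z_t(A),z_*\}^{\gamma-1}\le2z_*^{\gamma-1}\psi_t(A).$$

Multiply (S13) by $10z_*^{1/4}z^{\gamma-1/4}/\delta$ and sum over all exhausted groups. Their total cost is at most

$$\frac{20z_*^{\gamma-1}}\delta\sum_t\ \sum_{A:\ t\text{ splits }A}Q_t(A)\psi_t(A). \tag{S14}$$

By Lemma S5, the double sum is at most $800N$.

*Step 3: final groups.* By Lemma S4, a final group with support $X$ has cost at most

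$$z_*^{\gamma-1}z_0(X)\le3|X|z_*^{\gamma-1}/\delta. \tag{S15}$$

These supports are disjoint, so their total cost is at most $3Nz_*^{\gamma-1}/\delta$.

*Step 4: displaced groups.* Suppose that a group of level $z$ receives a block that adds $u$ qubits to its support. Each group displaced at this step contains one of those qubits. There are thus at most $u$ such groups, each of cost at most $z^\gamma$.

Since $(8/5)^\gamma\ge(8/5)^{3/2}>2.02$, Eq. (S11) shows that the receiving group's value of $z^\gamma$ increases by at least

$$(2.02^u-1)z^\gamma\ge1.02\,u\,z^\gamma.$$

The level of an open group never decreases. Summing the increases shows that all groups displaced by a given group together cost at most $1/1.02$ times its own eventual cost. The displaced groups therefore contribute at most $\Sigma/1.02$. With Steps 2 and 3, this gives

$$\Sigma=O(Nz_*^{\gamma-1}/\delta)=O(N\chi_\gamma(\varepsilon)). \tag{S16}$$

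*Step 5: reordering.* Give each loose block $k$ the position $k$, and give a group closed at time $t$ the position $t+\frac12$. Sort by position, keeping each group together in its original internal order and breaking ties arbitrarily. Every block $k$ receives a position at most $k$.

We check that overlapping blocks $k<k'$ keep their order. This is clear if $k'$ is loose or if both belong to one group. Otherwise $k'$ belongs to a group that does not contain $k$. That group must close at some time $t\ge k$: if it is still open when block $k$ is processed, it meets $g_k$ and does not receive the block. Its position thus exceeds that of $k$. The reordering preserves $\mathbf U$.

*Step 6: compilation.* In the unitary case, a group with support $X$ needs $O(4^{|X|})$ gates, and $4^{|X|}$ is its cost.

In the state case, consider a group closed at time $t$ with support $X$. The blocks placed before it are the blocks $1,\dots,t$ and some blocks $k>t$ from other groups that were open at time $t$. The latter act outside $X$. The reduced state on $X$ entering the group is therefore that of $\rho_t$, and it has rank at most $2^c$, where $c=c_t(X)$.

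It suffices to reproduce the group on the support of this reduced state, which takes $O(2^{|X|+c})$ gates. Since $c\le|X|$,

$$2^{|X|+c}\le2^{\gamma(|X|-c)}4^c=z_t(X)^\gamma.$$

Replace the groups one at a time in their new order. Each replacement preserves the state, and (S16) bounds the total number of gates. ∎

**Proof of Theorem 2(a).** There are no loose blocks, so Theorem 1 gives a circuit of $G=O(N\chi_\gamma(\varepsilon))$ gates. We show that any circuit of $G$ gates can be implemented with local depth $O(1+G/N)$. This is immediate for $N<4$.

For $N\ge4$, divide the gate sequence into windows of $\lfloor N/4\rfloor$ gates, with a possibly shorter last window. At least half of the qubits are idle in each window. Reserve two distinct idle positions for every gate of the window. Just before applying a gate, swap its operands into its reserved positions.

A reserved position is touched at most three times: when an operand enters, when the gate acts, and when the operand leaves. Any other position is touched at most once. At the end of the window, restore all qubits to their original positions. This takes two layers of swaps, because every permutation is a product of two involutions. Each window has local depth at most five, and there are $O(1+G/N)$ windows. ∎

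**Proof of Theorem 2(b).** We repeat Steps 2–4 with a slowly varying weight. Distances are measured along the grid.

A group is a connected union of blocks on at most $\log_2z_*$ qubits, so its diameter is at most $d=\ell\log_2z_*$. Fix a site $q_0$, put $\xi=1000d$, and define

$$\omega(q)=e^{-\operatorname{dist}(q,q_0)/\xi},\qquad\omega(A)=\max_{q\in A}\omega(q),\qquad\omega(\varnothing)=0.$$

On the support of a group, $\omega$ varies by a factor at most $1.002$. Also $\sum_q\omega(q)\le(3\xi)^D$. Multiply the cost of each group by $\omega(X)$, where $X$ is its support at closing, and call the total $\Sigma_\omega$.

For exhausted groups, $X\subseteq A$ implies $\omega(X)\le\omega(A)$. Hence (S14) holds with an extra factor $\omega(A)$ inside the sum. Each split increases $\omega(A)$ by a factor at most $e^{\ell/\xi}$. The two bounds in Lemma S5 give

$$\sum_ie^{(i-1)\ell/\xi}\,\mathbb E\psi^{(i)}\le800e+z_*^{1/4}\sum_{k>1000\log_2z_*}0.996^k=O(1).$$

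By (S6), $\sum_AQ_M(A)\omega(A)\le\sum_q\omega(q)$. The exhausted groups thus contribute $O_D(\xi^D\chi_\gamma(\varepsilon))$. Equation (S15) gives the same bound for the final groups.

A displaced support meets the eventual support of the group that displaced it. By Step 4, displaced groups contribute at most $(1.002/1.02)\Sigma_\omega$. We conclude that

$$\Sigma_\omega=O_D(\xi^D\chi_\gamma(\varepsilon)).$$

Compile each group as in Step 6. Implement each resulting gate by swapping along a shortest path, applying the gate, and swapping back. This touches any one site at most four times. Only groups within distance $d$ of $q_0$ can touch $q_0$, and they have $\omega(X)\ge1/2$. The local depth at $q_0$ is therefore $O(\Sigma_\omega)$, as claimed. ∎

## III. Circuits Attaining the Bounds

**Proof of Theorem 3.** Fix $n\ge2$ and divide the system into $m=\lfloor N/2n\rfloor$ cells. A cell has qubits $e_1',e_1,\dots,e_n',e_n$, in this order along a line. Put $E=\{e_1,\dots,e_n\}$.

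In the state case, begin with a Haar-random block on each pair $(e_i',e_i)$. In the unitary case, omit these blocks. Give every otherwise unused qubit outside the registers $E$ one single-qubit block. By (S8), all these blocks have $V_t\ge1/10$. For a pair, this follows by keeping only the term $\frac12Z_{e_i'}$.

All further blocks of a cell act within $E$. During that part of the circuit,

$$p_t(E)=\eta^n,\qquad p_t(E\setminus g)\le\eta^{n-2}\quad\text{for }g\subseteq E,\ |g|=2. \tag{S17}$$

In the state case, the equality holds because each pair has average purity $4/5$, and the inequality follows from $c_t(E)=n$ and Lemma S2. In the unitary case, $E$ is in a pure state and both claims are immediate.

*(a)* Apply one Haar-random block to $E$. Equations (S1), (S8) and (S17) show that its gradient variance satisfies

$$V_t\ge2\cdot\frac n4\cdot\frac{(2\eta)^n-1}{4^n-1}\ge\frac n4\left(\frac\eta2\right)^n. \tag{S18}$$

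We now count parameters. In the state case, choose the pair blocks to prepare maximally entangled pairs. The state of a cell then determines the unitary on $E$ up to a phase. In either case, the objects to be compiled include a manifold of real dimension $m(4^n-1)$.

A circuit of local depth $\chi$ has at most $\chi N$ gates. There are finitely many layouts, each with at most $15\chi N$ real parameters up to phase. Their smooth images cannot cover a manifold of larger dimension. Since $m\ge N/4n$, some member of the family requires

$$\chi\ge\frac{4^n-1}{60n}. \tag{S19}$$

Choose the largest $n$ for which the right side of (S18) is at least $\varepsilon$. For small $\varepsilon$, we have $n=\Theta(\log(1/\varepsilon))$. Maximality of $n$ and the identity $(2/\eta)^\gamma=4$ give $4^n=\Omega((n/\varepsilon)^\gamma)$. Equation (S19) then proves part (a).

*(b)* Replace the block on $E$ by $k$ sweeps of Haar-random blocks on $(e_1,e_2),\dots,(e_{n-1},e_n)$. For large $k$, the sweeps can realize every unitary on $E$, so (S19) still holds.

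Twirls are orthogonal projections in the Hilbert–Schmidt inner product. In finite dimension, the powers of a product of orthogonal projections converge to the projection onto their common range. The blocks of one sweep generate the full unitary group on $E$, so repeated sweeps converge to the Haar twirl on $E$.

Every sweep block has at least $\lfloor k/2\rfloor$ complete sweeps on one side of it. Replacing those sweeps by the Haar twirl changes $V_t$ by $o(1)$ as $k\to\infty$ with $n$ fixed. This error is uniform in $t$, because the other twirls are contractions. There are two possibilities.

*The Haar twirl comes after block $t$.* Every non-identity string $P$ on $E$ then has $\pi_{t-1}(P)=n/[4(4^n-1)]$. Equations (S8) and (S17) give

$$V_t\ge\frac n2\,4^{-n}\left[2^np_{t-1}(E)-2^{n-2}p_{t-1}(E\setminus g_t)\right]-o(1)\ge\frac n4\left(\frac\eta2\right)^n-o(1).$$

*The Haar twirl comes before block $t$.* Every non-identity string $P$ on $E$ then satisfies

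$$\mathbb E\big[\operatorname{tr}(\rho_{t-1}P)^2\big]=\frac{(2\eta)^n-1}{4^n-1}\ge\frac12\left(\frac\eta2\right)^n.$$

It remains to bound the total weight $\pi_{t-1}$ of strings nontrivial on $g_t$. We use the standard relation between operator size and commutators. Fix $q\in g_t$, and let $R$ be the unitary on $E$ formed by block $t$ and all later blocks. With the normalized Hilbert–Schmidt norm, put

$$J_j=\frac1{24}\sum_{\sigma,\sigma'\in\{X,Y,Z\}}\big\|[R^\dagger\sigma_jR,\sigma'_q]\big\|_2^2.$$

This is the squared Pauli weight of $R^\dagger\sigma_jR$ on strings nontrivial at $q$, averaged over $\sigma$. By conjugation, it is also the weight of $R\sigma_q'R^\dagger$ on strings nontrivial at $j$, averaged over $\sigma'$. Every string in $R\sigma_q'R^\dagger$ is nontrivial somewhere in $E$, so $\sum_{j\in E}J_j\ge1$. The required weight is therefore at least $1/4$, and (S8) gives

$$V_t\ge\frac14\left(\frac\eta2\right)^n-o(1).$$

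For sufficiently large $k$, every block thus has $V_t\ge\frac15(\eta/2)^n$. Choose the largest $n$ for which this is at least $\varepsilon$. Then $4^n=\Omega(\varepsilon^{-\gamma})$, and (S19) proves part (b). ∎

## IV. Classical Simulability on an Open Chain

**Proof of Theorem 4.** Let $I_j$ be the smallest interval containing $S_j$. In this proof, replace the initial weights in (S5) by

$$W_M(A)=\sum_{j:\,I_j=A}2^{|A|}3^{-|S_j|}\lambda_j^2.$$

The Pauli coefficients of $\sum_AW_M(A)F_A$ still dominate those of $\widetilde H$, so (S7) remains valid. The total initial weight of the intervals at any fixed distance from $q$ is $O_r(1)$, by Eq. (2).

Expand (S7) over trajectories $A_M,A_{M-1},\dots,A_0$, using the coefficients $w_\pm$ from (S2). Since every block acts on an interval, every $A_k$ is an interval or is empty. By (S3), each $T_k$ fixes the function $2^{-|A|}$. The last factor in a trajectory's contribution is therefore $1-2^{-|A_0|}$.

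The empty set stays empty. Only trajectories with all $A_k$ nonempty and $q\in A_{t-1}$ can thus contribute. Define the length of a trajectory by

$$\nu=\sum_k|A_k\triangle A_{k-1}|.$$

By (S4), the products of the coefficients $w_\pm$, summed over the trajectories of length at least $\nu_0$ from a fixed starting set, total at most $(4/5)^{\nu_0}$.

Fix a contributing trajectory, and let $\Lambda_k$ be the set of qubits to the left of $A_k$. We claim that $\Lambda_{k-1}$ equals $\Lambda_k\cup g_k$ or $\Lambda_k\setminus g_k$, and that

$$|\Lambda_k\triangle\Lambda_{k-1}|\le|A_k\triangle A_{k-1}|.$$

There are three cases.

- If $A_k$ is not split, then $\Lambda_k$ is neither split nor changed.
- If $A_k$ grows, then $\Lambda_{k-1}=\Lambda_k\setminus g_k$, and the removed qubits join the interval.
- If $A_k$ shrinks but stays nonempty, then $g_k$ straddles exactly one of its ends. At the left end, $\Lambda_{k-1}=\Lambda_k\cup g_k$ gains exactly the qubits that the interval loses. At the right end, $\Lambda_k$ is unchanged and disjoint from $g_k$.

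This proves the claim. Iterating (S9) now gives $c_M(\Lambda_M)\le\nu$.

Let $d$ be the distance from $q$ to $A_M$. The trajectory reaches $q$, so $d\le\nu$. Since $|A_M|\le r$, the sets $\Lambda_M$ and $\{1,\dots,q\}$ differ in at most $\nu+r$ qubits. Lemma S2(1) gives

$$c:=c_M(\{1,\dots,q\})\le2\nu+r.$$

Every contributing trajectory therefore has $\nu\ge(d+c-r)/3$. Summing over the starting intervals yields

$$\varepsilon\le V_t\le O_r(1)\sum_{d\ge0}(4/5)^{(d+c-r)/3}=O_r\big((4/5)^{c/3}\big).$$

Since $3\ln2/\ln(5/4)<10$, we obtain $2^c=O_r(\varepsilon^{-10})$. By Lemma S2(4), this bounds the Schmidt rank for every choice of the block unitaries. ∎
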